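# A sharp entropy threshold for ellipsoidal and polynomial controlled invariant sets of linear hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming in the dual space computes controlled invariant sets whose support functions are roots of forms of degree $2d$. We study when it must succeed, for discrete-time linear hybrid systems with autonomous switching and symmetric convex constraints. Suppose that some convex bodies can be contracted by a factor $\lambda_e$ along each transition $e$, and let $\Lambda_d$ be the adjacency matrix of the automaton with weights $\lambda_e^{2d}$. If its spectral radius is below 1, the program finds controlled invariant bodies. If it is above 1, the automaton is deterministic and the factors depend only on the labels, then some system of large enough dimension defeats every form of that degree, sum of squares or not. On a deterministic automaton of entropy $h$, the worst-case loss in contraction rate is therefore exactly $e^{h/(2d)}$. Ellipsoids also succeed at the threshold. When $\Lambda_1$ has spectral norm at most 1, they approximate the bodies within a factor $2n$ in dimension $n$, and no bound below $2n-1$ is possible. We end with an application to model predictive control with preview.

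*Keywords:* Set Invariance; Hybrid Systems; Sum-of-Squares; Entropy; John's Theorem.

## 1. Introduction

A controlled invariant set certifies that a system can be kept safe forever, and it lets a predictive controller work with a short horizon. Such sets are hard to obtain for hybrid systems. Polyhedral iterations scale poorly, and even checking a polytope given by inequalities is coNP-complete; see Villanueva and Houska (2026).

Legat, Tabuada and Jungers (2018) observed that the quantifier on the input disappears in the dual space. They used this to compute one ellipsoid for each node of the automaton by semidefinite programming, and they suggested using polynomials of higher degree. That extension is developed in Legat, Tabuada and Jungers (2020) and Legat and Jungers (2021). Every set found in this way is controlled invariant. But when the program returns small sets, or none, one would like to know whether the system or the method is at fault.

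For systems without inputs or constraints, there are guarantees on the growth rate. With $m$ modes, Lyapunov forms of degree $2d$ overestimate it by at most $m^{1/(2d)}$; see Blondel and Nesterov (2005) and Parrilo and Jadbabaie (2008). Legat, Parrilo and Jungers (2019) replaced $\ln m$ by the entropy of the switching constraint. An example of Ando and Shih (1998) attains the bound for $m=2$ and $d=1$, and Ahmadi and Jungers (2016) showed that no fixed degree is exact. To our knowledge, it was not known whether these bounds are sharp for general degrees and automata.

A growth rate says nothing about the size of an invariant set. For a single matrix, Feron (1994) found examples in which invariant ellipsoids lose a factor approaching $2n-1$; see also Abate et al. (2020). The recent preprint *Sharp similarity bounds* (2027) gives the sharp linear bound for one stable matrix in the Euclidean norm. These results involve neither inputs nor switching.

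This paper treats linear hybrid systems with symmetric constraints. The deciding quantity is the spectral radius $\rho(\Lambda_d)$ of a weighted adjacency matrix, defined in Section 2.

- Section 3.1 shows that the program of degree $2d$ succeeds when $\rho(\Lambda_d)<1$. This part adapts known arguments to the dual space.
- Section 3.2 shows that ellipsoids succeed when $\rho(\Lambda_1)\le1$. If $\|\Lambda_1\|\le1$, they lose at most a factor $2n$, whatever the dynamics, the number of nodes and the number of inputs. This is a John theorem for hybrid systems.
- Section 3.3 shows that the threshold is sharp for every degree and every deterministic automaton, when the contraction factors depend on the labels and the dimension is unrestricted. In particular, the growth rate bounds above are sharp.

In Section 4, we show that a predictive controller escapes the threshold by using memory and preview of the switching signal. For a uniform contraction factor $\lambda<1$, a horizon of order $\ln n/\ln(1/\lambda)$ recovers the factor $2n$ on every automaton.

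## 2. Controlled Invariant Sets

In this section, we define the systems, the matrix $\Lambda_d$ and the program. We write $h_C(y)=\max_{x\in C}\langle x,y\rangle$ for the support function, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. A *body* is a compact convex set with nonempty interior. *Symmetric* sets are symmetric about the origin.

### 2.1 Linear hybrid control systems

**Definition 1.** An *automaton* $T=(V,\Sigma,\to)$ is a finite directed graph whose transitions $e=(q,\sigma,q')$ carry labels $\sigma\in\Sigma$. Every node has an outgoing transition. A *linear hybrid control system* on $T$ consists of matrices $A_\sigma\in\mathbb R^{n\times n}$, $B_\sigma\in\mathbb R^{n\times n_u}$ and nonempty symmetric compact convex sets $P_q\subset\mathbb R^n$, $U_q\subset\mathbb R^{n_u}$. Along the transition $(q,\sigma,q')$,
$$x^+=A_\sigma x+B_\sigma u,\qquad x\in P_q,\quad u\in U_q .$$

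The environment chooses the transition, and the controller sees it before choosing $u$. We write $\mathrm{in}(q)$ and $\mathrm{out}(q)$ for the transitions entering and leaving $q$. The automaton is *deterministic* if the transitions in each $\mathrm{out}(q)$ have distinct labels. We set $M_e=[A_\sigma\ \ B_\sigma]$ and $\Pi=[I\ \ 0]$.

**Definition 2.** Let $\lambda_e>0$ for each transition. Nonempty symmetric compact convex sets $C_q\subseteq P_q$ are *$\lambda$-contractive* if, for every $e=(q,\sigma,q')$ and $x\in C_q$, there is $u_e(x)\in U_q$ such that
$$A_\sigma x+B_\sigma u_e(x)\in\lambda_e C_{q'} .$$
They are *controlled invariant* if this holds with all $\lambda_e=1$.

For $d\ge1$, define the $V\times V$ matrix
$$(\Lambda_d)_{qq'}=\sum_{e\text{ from }q\text{ to }q'}\lambda_e^{2d}.$$
For a path $w=e_1\cdots e_L$, we write $\lambda_w=\lambda_{e_1}\cdots\lambda_{e_L}$, and likewise for other scalars or matrices attached to transitions. Each node has an empty path, whose product is the identity. The *entropy* $\operatorname{ent}(T)$ is the logarithm of the spectral radius of the adjacency matrix, with transitions counted with multiplicity.

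**Example 1.** For arbitrary switching there is one node, and $\Lambda_d=\sum_\sigma\lambda_\sigma^{2d}$. For a periodic system with all $\lambda_e=1$, $\Lambda_d$ is a permutation matrix. In the cruise control automaton of Legat, Tabuada and Jungers (2018), three transitions leave each node, so the entropy is $\ln3$.

**Remark 1.** An affine system with an admissible equilibrium common to all modes becomes linear after a translation. Its constraints may then be asymmetric. If $-P_q\subseteq\kappa P_q$ and $-U_q\subseteq\kappa U_q$ with $\kappa\ge1$, replace each of the sets $X=P_q,U_q,C_q$ by $\kappa^{-1}\operatorname{conv}(X\cup-X)$. The approximation factors below are then multiplied by $\kappa$. We do not treat affine systems without such an equilibrium.

### 2.2 The dual program

The following is the method of Legat, Tabuada and Jungers (2018, 2020), written for centered sets. It includes their intermediate node for the input of each transition. A form $p$ is *SOS-convex* if $v^\top\nabla^2p(y)v$ is a sum of squares (SOS) in $(y,v)$.

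**Program 1.** Find SOS-convex forms $p_q$ on $\mathbb R^n$ and $r_e$ on $\mathbb R^{n+n_u}$, of degree $2d$, such that for every $e=(q,\sigma,q')$,
$$r_e(\Pi^\top y)-p_q(y)\quad\text{and}\quad p_{q'}(y)-r_e(M_e^\top y)\quad\text{are SOS},\tag{1}$$
$$r_e(z)\le h_{P_q\times U_q}(z)^{2d}\quad\text{for all }z.\tag{2}$$

For polytopic constraints, (2) reduces to one linear inequality for each defining half-space. Program 1 is then a semidefinite program, of polynomial size for fixed $d$.

The $2d$-th root of a convex form of degree $2d$ is a seminorm. Let $S_q$ be the set with support function $p_q^{1/(2d)}$. It is a body exactly when $p_q$ is positive definite. For $d=1$ it is a possibly degenerate ellipsoid, and we write $p_q(y)=y^\top Q_qy$ and $r_e(z)=z^\top R_ez$.

**Lemma 1.** *The sets $S_q$ given by a solution of Program 1 are controlled invariant. For $d=1$, the inputs can be taken linear: $u_e(x)=K_ex$.*

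*Proof.* Let $S_e$ have support function $r_e^{1/(2d)}$. The constraints give $S_q\subseteq\Pi S_e$, $M_eS_e\subseteq S_{q'}$ and $S_e\subseteq P_q\times U_q$. This proves the first claim.

For $d=1$, let $X$ and $Y$ be the upper left and lower left blocks of $R_e$, and put $K_e=YX^\dagger$. The Schur complement and $Q_q\preceq X$ give $\binom{I}{K_e}Q_q\binom{I}{K_e}^\top\preceq R_e$. Hence $(x,K_ex)\in S_e$ for $x\in S_q$. ∎

Centering loses nothing here. If off-center ellipsoids $E_q$ are controlled invariant, so are their centered translates $\frac12(E_q-E_q)$.

## 3. Computing controlled invariant sets

### 3.1 Below the threshold

We use the following form of the theorem of John (1948), due to Kiefer and Wolfowitz (1960).

**Lemma 2.** *Every nonempty compact set $X\subset\mathbb R^N$ carries a finitely supported probability measure $\mu$ such that $\max_{x\in X}\langle x,v\rangle^2\le N\int\langle x,v\rangle^2\,d\mu(x)$ for all $v$.*

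We apply it to tensor powers, as in Barvinok (2003), and then sum over paths, as in Blondel and Nesterov (2005). The sum is an occupation measure; compare Korda et al. (2014). In the dual space it yields a polynomial even when the feedback is nonlinear.

**Theorem 1.** *Let the sets $C_q$ be $\lambda$-contractive, with $\rho(\Lambda_d)<1$. Let $N=\binom{n+d-1}{d}$ and let $\beta$ be the largest column sum of $(I-\Lambda_d)^{-1}$. Then Program 1 has a solution with*
$$S_q\subseteq C_q\subseteq(N\beta)^{1/(2d)}S_q\qquad\text{for all }q.$$

*Proof.* Lemma 2, applied to $\{x^{\otimes d}:x\in C_q\}$, gives finitely supported probability measures $\mu_q^0$ on $C_q$ with
$$h_{C_q}(y)^{2d}\le N\int\langle x,y\rangle^{2d}\,d\mu_q^0 .$$
Define $\phi_e:C_q\to C_{q'}$ by $A_\sigma x+B_\sigma u_e(x)=\lambda_e\phi_e(x)$. Let $\phi_w$ apply these maps successively along the path $w$, and set
$$\mu_q=\sum_{q_0}\ \sum_{w\text{ from }q_0\text{ to }q}\lambda_w^{2d}\,(\phi_w)_*\mu^0_{q_0}.$$
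This is a discrete measure on $C_q$ of mass $\sum_{k\ge0}\sum_{q_0}(\Lambda_d^k)_{q_0q}\le\beta$. It satisfies $\mu_q\ge\mu_q^0$ and $\mu_{q'}\ge\lambda_e^{2d}(\phi_e)_*\mu_q$. Put
$$p_q(y)=\frac1\beta\int\langle x,y\rangle^{2d}d\mu_q,\qquad r_e(z)=\frac1\beta\int\langle(x,u_e(x)),z\rangle^{2d}d\mu_q .$$
Integrals of $2d$-th powers of linear forms are SOS and SOS-convex, since both cones are closed. The first form in (1) is zero. The second is such an integral, for the nonnegative measure $(\mu_{q'}-\lambda_e^{2d}(\phi_e)_*\mu_q)/\beta$.

The bound on the mass gives (2) and $S_q\subseteq C_q$. Finally, $\mu_q\ge\mu_q^0$ gives $h_{C_q}^{2d}\le N\beta\,p_q$. ∎

If all $\lambda_e<1$, the factor tends to 1 as $d\to\infty$. For fixed $d$, it blows up at the threshold. We now remove this blow-up for ellipsoids.

### 3.2 Ellipsoids at the threshold

We will turn a certificate of infeasibility into a contractive linear filter with $n$ states that runs on the automaton. For time-invariant filters, Boyd and Doyle (1987) bound the absolute sum of the impulse response by twice the sum of the Hankel singular values. Lemma 4 is a substitute for their bound on an arbitrary automaton. Its proof uses the nuclear norm as a potential.

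Write $|\Phi|=(\Phi^\top\Phi)^{1/2}$.

**Lemma 3.** *Suppose that $\sum_eF_eF_e^\top+\sum_ib_ib_i^\top\preceq I$ and $\sum_e\alpha_e^2\le1$, with $\alpha_e\ge0$. Then every $n\times n$ matrix $\Phi$ satisfies*
$$\sum_e\alpha_e\|\Phi F_e\|_*+\frac12\sum_ib_i^\top|\Phi|b_i\le\|\Phi\|_* .$$

*Proof.* Let $\Phi=\sum_ks_ku_kv_k^\top$ be a singular value decomposition. Then $\|\Phi F_e\|_*\le\sum_ks_k\|F_e^\top v_k\|$. By Cauchy–Schwarz,
$$\sum_e\alpha_e\|F_e^\top v_k\|\le\Big(1-\sum_i\langle b_i,v_k\rangle^2\Big)^{1/2}\le1-\frac12\sum_i\langle b_i,v_k\rangle^2 .$$
Multiply by $s_k$ and sum over $k$. ∎

**Lemma 4.** *Let $\|\Lambda_1\|<1$. Attach an $n\times n$ matrix $F_e$ to each transition. Attach finite families of vectors $(b_i)_{i\in I_q}$ and $(c_j)_{j\in J_q}$ to each node, with disjoint index sets. Suppose that for every $q$,*
$$\sum_{e\in\mathrm{out}(q)}F_eF_e^\top+\sum_{i\in I_q}b_ib_i^\top\preceq I,\qquad\sum_{e\in\mathrm{in}(q)}F_e^\top F_e+\sum_{j\in J_q}c_jc_j^\top\preceq I.\tag{3}$$
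*Then the matrix with entries*
$$k_{ji}=\sum_{w\text{ from }q\text{ to }q'}\lambda_w\,|c_j^\top F_wb_i|\qquad(j\in J_q,\ i\in I_{q'})$$
*has spectral norm at most $2n$.*

*Proof.* The nonnegative matrix $\left(\begin{smallmatrix}0&\Lambda_1\\\Lambda_1^\top&0\end{smallmatrix}\right)$ has norm below 1. Its Neumann series, applied to the all-ones vector, gives positive vectors $a,a'$ with $\Lambda_1a'\le a$ and $\Lambda_1^\top a\le a'$. For $e$ from $q$ to $q'$, put
$$\alpha_e=\lambda_e\sqrt{a'_{q'}/a_q},\qquad\alpha'_e=\lambda_e\sqrt{a_q/a'_{q'}}.$$
Then $\alpha_e\alpha_e'=\lambda_e^2$. Moreover, $\sum_{e\in\mathrm{out}(q)}\alpha_e^2\le1$ and $\sum_{e\in\mathrm{in}(q)}\alpha_e'^2\le1$ for every $q$.

Fix $q$, and let $N_L$ be the sum of $\alpha_w\|F_w\|_*$ over the paths of length $L$ from $q$. Thus $N_0=n$. Lemma 3 with $\Phi=F_w$ shows that the paths of length $L$ contribute at most $2(N_L-N_{L+1})$ to the following sum. Hence
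$$\sum_{w\text{ from }q}\ \sum_{i\in I_{\mathrm{end}(w)}}\alpha_w\,b_i^\top|F_w|b_i\le2n.\tag{4}$$
Reversing the transitions and transposing the matrices gives, for each $q'$,
$$\sum_{w\text{ to }q'}\ \sum_{j\in J_{\mathrm{start}(w)}}\alpha'_w\,c_j^\top|F_w^\top|c_j\le2n.\tag{5}$$

The singular value decomposition gives $(c^\top\Phi b)^2\le(b^\top|\Phi|b)(c^\top|\Phi^\top|c)$. So for $j\in J_q$ and any vector $\zeta$, Cauchy–Schwarz and (4) yield
$$\Big(\sum_ik_{ji}|\zeta_i|\Big)^2\le2n\sum_{w\text{ from }q}\ \sum_{i\in I_{\mathrm{end}(w)}}\alpha'_w\,\big(c_j^\top|F_w^\top|c_j\big)\,\zeta_i^2 .$$
Sum over all $j$. By (5), the result is at most $4n^2\|\zeta\|^2$. ∎

We also use the factorization lemma of Douglas (1966): if linear maps between Euclidean spaces satisfy $\|L_1v\|\le\|L_2v\|$ for all $v$, then $L_1=DL_2$ for some $D$ with $\|D\|\le1$.

**Theorem 2.** *Let the sets $C_q$ be $\lambda$-contractive, with $\|\Lambda_1\|\le1$. Then Program 1 with $d=1$ has a solution whose ellipsoids satisfy*
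$$S_q\subseteq C_q\subseteq2n\,S_q\qquad\text{for all }q.$$

*Proof.* Put $W_q=C_q\times U_q$. It suffices to find $Q_q,R_e\succeq0$ such that, for all $e=(q,\sigma,q')$ and all $y,z$,
$$Q_q\preceq\Pi R_e\Pi^\top,\qquad M_eR_eM_e^\top\preceq Q_{q'},\tag{6}$$
$$z^\top R_ez\le h_{W_q}(z)^2,\qquad\frac{h_{C_q}(y)^2}{4n^2}\le y^\top Q_qy.\tag{7}$$
Multiplying all $M_e$ by $\theta\in(0,1)$ multiplies the $\lambda_e$ by $\theta$. Solutions of (6)–(7) are bounded independently of $\theta$, so we can let $\theta\to1$. We may therefore assume $\|\Lambda_1\|<1$. Suppose that there is no solution.

*Step 1: a certificate.* Testing (6) on vectors, write (6)–(7) as a family of scalar affine inequalities $g_\iota(Q,R)\le0$. Within the positive semidefinite cones, the closed sets $\{g_\iota\le\varepsilon\}$, over all $\iota$ and $\varepsilon>0$, have empty intersection. Finitely many of them, given by coordinate vectors, already have compact intersection. Hence there are finitely many indices and an $\varepsilon>0$ for which $g_\iota\le\varepsilon$ is infeasible. By separation, a convex combination of these $g_\iota$ is at least $\varepsilon$ for all $Q,R\succeq0$.

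In this combination, the coefficients of $Q_q$ and $R_e$ must be positive semidefinite, and the constant term must be positive. Absorb the multipliers into the test vectors. We obtain matrices $X_e,Z_e\succeq0$ and finite families $(y_j)_{j\in J_q}$, $(z_i)_{i\in I_e}$ such that
$$\sum_{e\in\mathrm{in}(q)}Z_e+\sum_{j\in J_q}y_jy_j^\top\preceq\sum_{e\in\mathrm{out}(q)}X_e,\tag{8}$$
$$\Pi^\top X_e\Pi\preceq M_e^\top Z_eM_e+\sum_{i\in I_e}z_iz_i^\top,\tag{9}$$
$$\|\eta\|>2n\|\zeta\|.\tag{10}$$
Here $\eta_j=h_{C_q}(y_j)$ for $j\in J_q$, and $\zeta_i=h_{W_q}(z_i)$ for $i\in I_q:=\bigcup_{e\in\mathrm{out}(q)}I_e$.

*Step 2: a filter.* Let $H_q=(\sum_{e\in\mathrm{out}(q)}X_e)^{1/2}$. By (8) and Douglas' lemma, there are matrices $D'_e$ for $e\in\mathrm{in}(q)$ and vectors $c_j$ for $j\in J_q$ with
$$Z_e^{1/2}=D'_eH_q,\qquad y_j=H_qc_j,\qquad\sum_{e\in\mathrm{in}(q)}D_e'^\top D'_e+\sum_{j\in J_q}c_jc_j^\top\preceq I .$$
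Next, evaluate (9) at $\xi_e=(x,u_e)$ and sum over $e\in\mathrm{out}(q)$. Douglas' lemma, in the variable $(x,(u_e)_e)$, gives $D_e$ and $b_i$ such that, identically,
$$H_qx=\sum_{e\in\mathrm{out}(q)}\Big(D_eZ_e^{1/2}M_e\xi_e+\sum_{i\in I_e}b_i\langle z_i,\xi_e\rangle\Big),\tag{11}$$
with $\sum_{e\in\mathrm{out}(q)}D_eD_e^\top+\sum_{i\in I_q}b_ib_i^\top\preceq I$. Since $D_e$ and $D'_e$ are contractions, the $n\times n$ matrices $F_e=D_eD'_e$ satisfy (3).

*Step 3: the contradiction.* Let $\psi_q(v)=h_{C_q}(H_qv)$. In (11), take $x\in C_q$ and $u_e=u_e(x)$. Then $\xi_e\in W_q$ and $M_e\xi_e\in\lambda_eC_{\mathrm{end}(e)}$. Pairing with $v$ and maximizing over $x$ gives
$$\psi_q(v)\le\sum_{e\in\mathrm{out}(q)}\lambda_e\,\psi_{\mathrm{end}(e)}(F_e^\top v)+\sum_{i\in I_q}|\langle v,b_i\rangle|\,\zeta_i .$$
Iterate this $L$ times, starting from $\eta_j=\psi_q(c_j)$. The remaining $\psi$ terms are at most a constant times
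$$\sum_w\lambda_w\|F_w^\top c_j\|\le\Big(\sum_w\lambda_w^2\Big)^{1/2}\Big(\sum_w\|F_w^\top c_j\|^2\Big)^{1/2},$$
where $w$ runs over the paths of length $L$ from $q$. The first factor tends to zero because $\|\Lambda_1\|<1$. The second is at most $\|c_j\|$ by (3). Therefore $0\le\eta_j\le\sum_ik_{ji}\zeta_i$. Lemma 4 gives $\|\eta\|\le2n\|\zeta\|$, contradicting (10). ∎

The sets $C_q$ need not be known to the solver. For instance, if they are bodies, maximizing $\sum_q\log\det Q_q$ in Program 1 gives ellipsoids whose product of volumes is at least that of the sets $C_q/(2n)$.

By Example 1, the theorem covers periodic systems of any period, with no strict contraction. It covers time-varying systems on any finite horizon too, since a path can be closed into a cycle by a zero reset map.

**Example 2.** The factor $2n$ cannot be replaced by any number below $2n-1$. We use a discrete-time version of Feron's example. Take one node, one loop and no input, and let
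$$A=\operatorname{diag}(a_1,\dots,a_n),\quad a_k=1-\varepsilon^k,\qquad C=\{x:|x_k+\dots+x_n|\le1\text{ for all }k\}.$$
The projections that erase the first $k$ coordinates, $0\le k\le n$, preserve $C$. The matrix $A$ is a convex combination of them, so $AC\subseteq C$.

Let $S\subseteq C$ be an invariant ellipsoid with matrix $Q$. The $2\times2$ minors of $Q-AQA\succeq0$ give, for $k\ne l$,
$$Q_{kl}^2\le Q_{kk}Q_{ll}\frac{(1-a_k^2)(1-a_l^2)}{(1-a_ka_l)^2}\le4\varepsilon\,Q_{kk}Q_{ll}.$$
For the alternating sign vector $s$, it follows that $s^\top Qs=\mathbf 1^\top Q\mathbf 1+o(1)\le1+o(1)$ as $\varepsilon\to0$. But $h_C(s)=2n-1$, attained when the sums $x_k+\dots+x_n$ alternate between $1$ and $-1$.

We now pass from the spectral norm to the spectral radius.

**Corollary 1.** *Let the sets $C_q$ be $\lambda$-contractive, with $\rho(\Lambda_1)\le1$. Then Program 1 with $d=1$ has a solution with $S_q\subseteq C_q\subseteq fS_q$, where $f$ depends only on $T$, $\lambda$ and $n$. If $T$ is strongly connected, $f=c(T,\lambda)\,n$.*

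*Proof.* Let $T$ be strongly connected, with left and right Perron vectors $l,v$ of $\Lambda_1$. Scale $C_q$ by $t_q$, proportional to $(l_q/v_q)^{1/4}$ and with $\max_q t_q=1$. The contraction factors become $\lambda_et_q/t_{q'}$. The new matrix has $(\sqrt{l_qv_q})_q$ as both left and right Perron vector, so its norm is $\rho(\Lambda_1)$. Theorem 2 gives $f=2n/\min_qt_q$.

In general, solve the problem on each strongly connected component, adding a loop with zero reset map to a component without transitions. Let $g$ be a common factor. For a transition $e=(q,\sigma,q')$ between components, write $Q_q=\sum_{i=1}^nx_ix_i^\top$ with $x_i\in S_q$. Put $R_e=\sum_i\xi_i\xi_i^\top$, where $\xi_i=(x_i,u_e(x_i))$. Then
$$\Pi R_e\Pi^\top=Q_q,\qquad z^\top R_ez\le n\,h_{W_q}(z)^2,\qquad M_eR_eM_e^\top\preceq n\lambda_e^2g^2Q_{q'}.$$
Number the components $1,2,\dots$ so that these transitions decrease the number. Multiply the matrices of the nodes of component $k$, and of the transitions leaving those nodes, by $\delta^k$, where $1/\delta=n\max(1,g^2\max_e\lambda_e^2)$. All the constraints of Program 1 now hold. ∎

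### 3.3 Above the threshold

For a system without input, Program 1 implies
$$p_q(A_\sigma^\top y)\le p_{q'}(y)\qquad\text{for all }(q,\sigma,q')\text{ and all }y.\tag{12}$$
We show that above the threshold, (12) may have no positive definite solution, even without the convexity and SOS requirements.

The construction matches two counts. In $\mathbb R^\nu$, only $\nu^d$ sign vectors are needed to reproduce the moments of degree $2d$ of independent signs. We use the BCH construction of Alon, Babai and Itai (1986) for this. The mean of a form over these vectors is in turn controlled by its values at $O_d(\nu^d)$ sparse vectors. Rank-one matrices send the first family to the second.

**Lemma 5.** *For every $d$ there is a constant $K_d\ge1$ with the following property. For every $m\ge1$, there are $\nu\le m$ and matrices $G_1,\dots,G_m\in\mathbb R^{\nu\times\nu}$, each of $\ell_1$ operator norm at most 1, such that if a nonzero nonnegative form $p$ of degree $2d$ satisfies $p(\gamma G_ly)\le p(y)$ for all $l$ and $y$, then $m\gamma^{2d}\le K_d$.*

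*Proof.* Let $\Theta=\frac1{2d^2}\{0,1,\dots,2d\}^d$. If $m<2^d|\Theta|$, take $\nu=1$ and $G_l=1$, which forces $\gamma^{2d}\le1$. Otherwise, let $\nu\ge2$ be the largest power of two with $|\Theta|\nu^d\le m$. Then $m<2^d|\Theta|\nu^d$.

Index the coordinates by the field $\mathbb F$ with $\nu$ elements. Let $\delta_j$ be the coordinate vectors, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For $a\in\mathbb F^d$ and $\tau\in\Theta$, define
$$s_a(j)=\chi(a_1j+a_2j^3+\dots+a_dj^{2d-1}),\qquad t_{a,\tau}=\sum_{k=1}^d\tau_k\delta_{a_k},\qquad G_{a,\tau}=t_{a,\tau}s_a^\top .$$
Every column of $G_{a,\tau}$ has $\ell_1$ norm at most 1. Complete the list with zero matrices.

Let $\mathbb E$ denote the mean over $a$ and $\tau$. Since $G_{a,\tau}s_a=\nu\,t_{a,\tau}$, the hypothesis gives
$$(\gamma\nu)^{2d}\,\mathbb E\,p(t_{a,\tau})\le\mathbb E\,p(s_a).\tag{13}$$

Write $p(y)=\sum p_{j_1\dots j_{2d}}\,y_{j_1}\cdots y_{j_{2d}}$ with symmetric coefficients. For a given tuple, let $J$ be the set of elements that occur in it an odd number of times. The mean of $s_a(j_1)\cdots s_a(j_{2d})$ is zero unless $\sum_{j\in J}j^k=0$ for all odd $k<2d$. By squaring in characteristic two, these equations then hold for all $1\le k\le2d$. The Vandermonde determinant forces $J\subseteq\{0\}$. As $|J|$ is even, $J$ is empty.

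Thus only tuples that split into equal pairs contribute to $\mathbb E\,p(s_a)$. There are $(2d-1)!!$ pairings of the positions, so
$$\mathbb E\,p(s_a)\le(2d-1)!!\sum_{a\in\mathbb F^d}|p_{a_1a_1\dots a_da_d}| .$$

For fixed $a$, the coefficient of $\tau_1^2\cdots\tau_d^2$ in the form $\tau\mapsto p(t_{a,\tau})$ is $2^{-d}(2d)!\,p_{a_1a_1\dots a_da_d}$. A form of degree $2d$ in $d$ variables is determined by its values on $\Theta$, and here these values are nonnegative. So there is a constant $c_d$, depending only on $d$, with
$$|p_{a_1a_1\dots a_da_d}|\le\frac{c_d}{|\Theta|}\sum_{\tau\in\Theta}p(t_{a,\tau}).\tag{14}$$
Consequently,
$$\mathbb E\,p(s_a)\le(2d-1)!!\,c_d\,\nu^d\;\mathbb E\,p(t_{a,\tau}).\tag{15}$$

If $\mathbb E\,p(t_{a,\tau})=0$, then (14) shows that all paired coefficients vanish. The standard Gaussian mean of $p$ is then zero, so $p=0$, which is excluded. Hence (13) and (15) give $\gamma^{2d}\nu^d\le(2d-1)!!\,c_d$. We conclude with $m<2^d|\Theta|\nu^d$. ∎

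The next lemma spreads these matrices along the words of an automaton.

**Lemma 6.** *Let $\lambda_e=\lambda_\sigma$ depend only on the label. Suppose that $m$ distinct words of length $L\ge1$ label closed paths at a node $q_0$, that each has $\lambda_w=\gamma$, and that $m\gamma^{2d}>K_d$. Then there is a system on $T$ without input, of dimension $n\le Lm^2$, such that the cubes $C_q=P_q=[-1,1]^n$ are $\lambda$-contractive, but (12) has no solution in positive definite forms of degree $2d$.*

*Proof.* Index the matrices of Lemma 5 by the $m$ words. Let $\mathbb R^n$ have one block $\mathbb R^\nu$ for each proper suffix $v$ of these words, including the empty word. Define $N_\sigma$ on block $v$ as follows.

- If $\sigma v$ is a proper suffix, copy block $v$ to block $\sigma v$.
- If $\sigma v$ is one of the $m$ words, apply $G_{\sigma v}$ and place the result in the block of the empty word.
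- Otherwise, send block $v$ to zero.

Each column of $N_\sigma$ has $\ell_1$ norm at most 1. So the cubes are $\lambda$-contractive for $A_\sigma=\lambda_\sigma N_\sigma^\top$.

Chaining (12) along a closed path labeled $w=\sigma_1\cdots\sigma_L$ gives $p_{q_0}(\gamma N_{\sigma_1}\cdots N_{\sigma_L}y)\le p_{q_0}(y)$. On the block of the empty word, this product acts as $G_w$. By Lemma 5, $p_{q_0}$ vanishes on that block. ∎

**Theorem 3.** *Let $T$ be deterministic, let $\lambda_e$ depend only on the label, and suppose that $\rho(\Lambda_d)>1$. Then some system on $T$ without input has $\lambda$-contractive cubes, although (12) has no solution in positive definite forms of degree $2d$. In particular, Program 1 yields no family of bodies for it.*

*Proof.* Fix $1<\rho'<\rho(\Lambda_d)$. By the Perron–Frobenius theorem, some node $q_0$ has $(\Lambda_d^L)_{q_0q_0}\ge\rho'^L$ for infinitely many $L$. This entry is the sum of $\lambda_w^{2d}$ over the closed paths of length $L$ at $q_0$. By determinism, these paths carry distinct words.

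The product $\lambda_w$ takes at most $(L+1)^{|\Sigma|}$ values. So some value $\gamma$ is shared by $m$ words with
$$m\gamma^{2d}\ge\rho'^L(L+1)^{-|\Sigma|}.$$
This exceeds $K_d$ for large $L$, and Lemma 6 applies. ∎

Both hypotheses on the labels hold whenever each transition has its own label. Under them, Corollary 1 and Theorem 3 settle the ellipsoidal case: *$\lambda$-contractive bodies guarantee full-dimensional controlled invariant ellipsoids in every dimension if and only if $\rho(\Lambda_1)\le1$.*

We now specialize to uniform factors. For a system whose sets $P_q$ are bodies, let $\gamma^*$ be the infimum of the constants $\gamma$ for which $\gamma$-contractive bodies exist. Let $\gamma_d$ be the infimum of the $\gamma$ for which Program 1, applied to $(A_\sigma/\gamma,B_\sigma/\gamma)$, yields bodies.

**Corollary 2.** *Every such system satisfies*
$$\gamma^*\le\gamma_d\le e^{\operatorname{ent}(T)/(2d)}\,\gamma^* .$$
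*For every deterministic $T$ and every $d$, the supremum of $\gamma_d/\gamma^*$ over systems of all dimensions with $\gamma^*>0$ equals $e^{\operatorname{ent}(T)/(2d)}$.*

*Proof.* For a constant factor $\lambda$, we have $\rho(\Lambda_d)=\lambda^{2d}e^{\operatorname{ent}(T)}$. The two inequalities follow from Lemma 1 and Theorem 1.

For any $\lambda>e^{-\operatorname{ent}(T)/(2d)}$, Theorem 3 gives a system with $\gamma^*\le\lambda$ and $\gamma_d\ge1$. It has $\gamma^*>0$ by the upper bound. ∎

**Remark 2.** Build $N_\sigma$ from the reversed words and take $A_\sigma=\lambda_\sigma N_\sigma$. The $\ell_1$ balls are then $\lambda$-contractive, and the same proof applies to the primal inequalities $p_{q'}(A_\sigma x)\le p_q(x)$. Thus the factor $m^{1/(2d)}$ of Parrilo and Jadbabaie (2008) is the best dimension-free factor for all $m$ and $d$. The same holds for its entropy version on every deterministic automaton. Replacing the SOS constraints by exact nonnegativity would not improve these factors.

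## 4. Application to Model Predictive Control

A predictive controller often knows the next few transitions. As in Legat, Tabuada and Jungers (2018), this is modeled by enlarging the automaton. Path-dependent quadratic functions are a standard tool for stability and stabilization; see Lee and Dullerud (2006), Essick et al. (2014) and Ahmadi et al. (2014). Here we bound the size of the resulting safe sets.

The *system with horizon $H$* has as nodes the paths $\omega=(e_{-H+1},\dots,e_{H-1})$ of $T$. Here $e_0$ is the transition about to be taken. The constraints at $\omega$ are those of the starting node $q(\omega)$ of $e_0$. A transition shifts the path by one step and has the label of $e_0$.

**Theorem 4.** *Let $0<\lambda<1$ be a uniform factor.*

*(a) Let the sets $C_q$ be $\lambda$-contractive, on any automaton. If*
$$H\ge\frac{\ln(4n^2+1)}{\ln(1/\lambda)},$$
*then Program 1 with $d=1$, for the system with horizon $H$, has a solution with $S_\omega\subseteq C_{q(\omega)}\subseteq2n\,S_\omega$ for all $\omega$.*

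*(b) Let $\lambda\ge2^{-1/4}$ and $H\ge1$. There is a system with two arbitrarily switching modes and a $\lambda$-contractive cube whose version with horizon $H$ has no family of full-dimensional invariant ellipsoids. Its dimension is at most $K\lambda^{-17H}/\ln(1/\lambda)$, where $K$ is an absolute constant.*

*Proof.* (a) Take a path $w$ of length $H$ and regard its positions as $H+1$ distinct nodes. Divide its reset maps by $\lambda$, and close it into a cycle with a zero reset map. The sets $C_q$ are controlled invariant on this cycle. The proof of Theorem 2 gives matrices $Q^w_0,\dots,Q^w_H$ and $R^w_0,\dots,R^w_H$ satisfying (6)–(7) for the cycle. In particular, for $j<H$, the original map $M$ at position $j$ satisfies $MR_j^wM^\top\preceq\lambda^2Q^w_{j+1}$.

For a node $\omega$ and $0\le j<H$, let $w_j=(e_{-j},\dots,e_{H-1-j})$. Put $\theta_j=\lambda^j(1-\lambda)/(1-\lambda^H)$ and
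$$Q_\omega=\sum_{j=0}^{H-1}\theta_jQ_j^{w_j},\qquad R_\omega=\sum_{j=0}^{H-1}\theta_jR_j^{w_j}.$$
Use $R_\omega$ for every transition leaving $\omega$. These are convex combinations, so (7) and the first inequality of (6) still hold.

Let $\omega'$ be a successor of $\omega$. Its windows satisfy $w'_{j+1}=w_j$ for $j\le H-2$. Also $Q_H^{w_{H-1}}\preceq4n^2Q_{\omega'}$, because the first ellipsoid lies in $C_{q(\omega')}\subseteq 2nS_{\omega'}$. Therefore
$$M_{e_0}R_\omega M_{e_0}^\top\preceq\lambda Q_{\omega'}+\lambda\theta_HQ_H^{w_{H-1}}\preceq\lambda(1+4n^2\theta_H)\,Q_{\omega'} .$$
The choice of $H$ gives $4n^2\theta_H\le1-\lambda$, and $\lambda(2-\lambda)\le1$. This proves the second inequality of (6).

(b) Call the modes 0 and 1. Let $r=\lfloor1/(4\log_2(1/\lambda))\rfloor\ge1$, so that $\lambda^{2r}\ge2^{-1/2}$. Let $k$ be the least integer with $2^{k/2}\lambda^{4H}>K_1$.

Consider the $m=2^k$ words made of $0^H$, then $k$ blocks equal to $0^r$ or $1^r$, then $0^H$. They have length $L=kr+2H$, and they label closed paths at the all-zero node of the system with horizon $H$. Moreover,
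$$m\lambda^{2L}\ge2^{k/2}\lambda^{4H}>K_1 .$$
Lemma 6 gives the required system, in dimension at most $Lm^2$. Finally, $m\le2K_1^2\lambda^{-8H}$ and $L=O(r+H)=O(\lambda^{-H}/\ln(1/\lambda))$. ∎

By (a) and Lemma 1, a controller that constrains its next state to the ellipsoid of the next node is recursively feasible. It needs one second-order cone constraint for this. At each node $\omega$, it accepts every state in $C_{q(\omega)}/(2n)$, however close $\lambda$ is to 1.

By (b), the order $\ln n/\ln(1/\lambda)$ of the horizon cannot be reduced when $\lambda\ge2^{-1/4}$ and $n\ge(K/\ln(1/\lambda))^2$. The offline program may have a number of nodes exponential in $H$. It remains of size polynomial in $n$ when $\lambda$ and the automaton are fixed.

## 5. Conclusion

For linear hybrid systems with symmetric constraints, the worst-case success of the dual semidefinite method is governed by $\rho(\Lambda_d)$. On a deterministic automaton, degree $2d$ costs exactly a factor $e^{\operatorname{ent}(T)/(2d)}$ in worst-case contraction rate. Inputs, convexity and the SOS relaxation add nothing to this cost. When $\|\Lambda_1\|\le1$, ellipsoids and linear feedback come within a factor $2n$ of any $\lambda$-contractive sets.

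Three questions remain open. We have not decided the boundary case $\rho(\Lambda_d)=1$ of Program 1 for $d\ge2$. The best factor in Theorem 2 is only located between $2n-1$ and $2n$. Affine systems without a common equilibrium need a different comparison, because their invariant sets cannot be scaled down.
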